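# Lower Bounds for Nested Snapshot Spaces in Reduced Basis Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F$ be a compact set in a real Hilbert space, with Kolmogorov widths $d_n$. Binev, Cohen, Dahmen, DeVore, Petrova and Wojtaszczyk showed that, for each $n$, some $n$ elements of $\mathcal F$ span a space with error at most $(n+1)d_n$. They also showed that the nested spaces of the greedy algorithm can lose a factor of order $2^n$. We ask how much of this loss is forced by nestedness, and show that the linear bound is out of reach for every nested selection. There is a compact set for which the errors $\sigma_n$ of every nested selection satisfy $\limsup \sigma_n/(n(\log n)^\theta d_n)=\infty$ for all $\theta<1/4$, even along a fixed lacunary set of dimensions.

On lacunary sets of dimensions this is sharp up to the power of the logarithm. For all dimensions at once, we show that some nested selection has $\sigma_n\le Cn^{3/2}\log^2(2n)\,d_n$, which leaves a gap. For the mean square error the answer is complete. A loss $O(c_n)$ against the best $n$-dimensional spaces can be guaranteed by nested selection if and only if $\sum n/c_n^2<\infty$, whereas the loss in a single dimension is $\sqrt{n+1}$. The upper bounds are existence results, and the examples have very rapidly decaying widths.

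**Key Words:** Reduced basis, nested spaces, Kolmogorov widths, lower bounds, column subset selection, volume sampling.

**Mathematical Subject Classification:** 41A46, 41A65, 65F55, 65N15.

# 1 Introduction

## 1.1 Spaces spanned by snapshots

A reduced basis method approximates a compact set $\mathcal F$ in a real Hilbert space $\mathcal H$ by the span of a few of its elements, called *snapshots*. Typically $\mathcal F$ is the solution set of a parametric PDE. The benchmark is the Kolmogorov width

$$d_n:=\inf_{\dim Y\le n}\operatorname{dist}(\mathcal F,Y),\qquad \operatorname{dist}(\mathcal F,Y):=\max_{f\in\mathcal F}\operatorname{dist}(f,Y).$$

Let $\bar d_n$ denote the same infimum over spaces spanned by $n$ snapshots. Theorem 4.1 of [2] gives

$$\bar d_n\le (n+1)d_n, \tag{1.1}$$

and shows that linear growth is necessary. Extensions to Banach spaces are in [18, 8]. Neumayer and Ullrich [15] recently proved the sharp inequality $\bar d_m\le \frac{m+1}{m-n+1}d_n$ for $m\ge n$.

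The snapshots behind these estimates are selected afresh for each dimension. In computations one prefers to keep the snapshots already obtained, so that one basis serves all accuracies. We call any sequence $f_0,f_1,\dots$ in $\mathcal F$ a *snapshot sequence*, and put

$$F_n:=\operatorname{span}\{f_0,\dots,f_{n-1}\},\qquad \sigma_n:=\operatorname{dist}(\mathcal F,F_n).$$

The greedy algorithm produces such a sequence. For it, Theorem 4.4 of [2] gives

$$\sigma_n\le \frac{2^{n+1}}{\sqrt3}\,d_n, \tag{1.2}$$

improving a bound of [4], and the order $2^n$ is attained. Later work, such as [9, 18, 10], obtains better convergence rates by using widths or singular values of smaller index.

This leaves open what the best snapshot sequence can achieve when the indices are equal. As far as we know, the only lower bound available is the one inherited from (1.1). In particular, it has not been excluded that some snapshot sequence always satisfies $\sigma_n\le Cnd_n$.

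## 1.2 The mean square error

The same question arises when $\mathcal F$ carries a Borel probability measure $\mu$. Put

$$\varepsilon_n^2:=\int\operatorname{dist}(f,F_n)^2\,d\mu(f),\qquad \delta_n^2:=\inf_{\dim Y\le n}\int\operatorname{dist}(f,Y)^2\,d\mu(f).$$

Thus $\delta_n\le d_n$ is the error of the proper orthogonal decomposition. For finitely supported $\mu$, this is column subset selection in the Frobenius norm. For a single $n$, suitable snapshots give $\varepsilon_n\le\sqrt{n+1}\,\delta_n$, and this factor is sharp. This is due to Deshpande, Rademacher, Vempala and Wang [7]; general measures are treated in [12].

## 1.3 Aims, main results and plan

Our lower bounds apply to all snapshot sequences, including those chosen with complete knowledge of $\mathcal F$. We call a set $\{n_1<n_2<\dots\}$ of positive integers *lacunary* if $n_{k+1}\ge\frac32n_k$ for all $k$.

In §2 we reduce the construction of examples to a problem about interpolation at nested points.

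In §3 we prove the lower bounds. A rearranged Haar system gives a set on which every snapshot sequence loses a factor of order $n\log\log n$ infinitely often (Theorem 3.1). A random construction raises this to $n(\log n)^\theta$ for every $\theta<1/4$, along a fixed lacunary set (Theorem 3.3). Hence (1.2) cannot be improved to (1.1) by any change in the selection rule. In the mean square setting, no bound $\varepsilon_n=O(c_n\delta_n)$ can be guaranteed when $\sum n/c_n^2=\infty$ (Theorem 3.4).

In §4 we examine how sharp these bounds are. The mean square condition is exact (Theorem 4.2). In the worst case, a loss $O(n\log^2n)$ is attainable on any prescribed lacunary set, and a loss $O(n^{3/2}\log^2n)$ is attainable for all $n$ (Theorem 4.5). We do not determine the best worst case exponent for all $n$, which lies between $1$ and $3/2$.

Several ingredients come from earlier work. Widely separated scales appear in the examples of [2, 7]. Orthogonal sums of such examples are used in [6] to make column selection bad at several ranks, each considered separately. A classical instance of a cost of nestedness is Beck's theorem [1] on polynomials whose zeros form a sequence on the unit circle.

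Our upper bounds combine the volume sampling of [7] with a stochastic domination theorem of Borcea, Brändén and Liggett [3]; see also Lyons [14]. As in [13], we pass to the worst case through an optimal design. We also recall, without having been able to check it, a recent result of R. Shah and J. Urschel that every nonsingular matrix has a row ordering with polynomial growth in Gaussian elimination. That statement is close in spirit to §4, and we claim no priority for the use of couplings in such problems.

# 2 A formulation in terms of interpolation

All our examples have the following form. A set $\Omega$ is the disjoint union of *blocks* $\Omega_1,\Omega_2,\dots$ and one additional point. The nonnegative integers are divided into consecutive finite intervals $J_1,J_2,\dots$. We are given linearly independent real functions $q_0,q_1,\dots$ on $\Omega$. Each takes finitely many values, and $q_k$ vanishes outside $\Omega_l$ when $k\in J_l$.

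Each $J_l$ is further divided into intervals called *stages*. Unless stated otherwise, a stage is a single index. If a stage begins at $n$, we put $Q_n:=(\sum_k q_k^2)^{1/2}$, where the sum is over that stage.

Let $(e_k)$ be the standard basis of $\ell_2$. Given positive weights $w_k$, constant on each stage, define

$$f_x:=\sum_k w_kq_k(x)e_k,\qquad \mathcal F:=\{f_x:x\in\Omega\}.$$

We treat both error measures together.

- In the worst case, $\|\cdot\|_*$ is the supremum norm on $\Omega$, and $\Gamma_n:=\sigma_n/d_n$.
- In the mean square case, $\Omega$ carries a probability measure for which the $q_k$ are linearly independent in $L_2$. Then $\|\cdot\|_*$ is the $L_2$ norm, $\mu$ is the image measure on $\mathcal F$, and $\Gamma_n:=\varepsilon_n/\delta_n$.

The denominators are positive by linear independence.

A snapshot sequence comes from points $x_0,x_1,\dots$ of $\Omega$. Put $S_n:=\{x_0,\dots,x_{n-1}\}$ and $U_n:=\operatorname{span}\{q_0,\dots,q_{n-1}\}$. We call $S_n$ *unisolvent* if no nonzero element of $U_n$ vanishes on it. In that case each function $q$ has a *residual*, the unique element of $q+U_n$ that vanishes on $S_n$. We shall use the following property repeatedly.

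**P:** *If $S_n$ is unisolvent, $n\in J_l$ and $s=\min J_l$, then $S_n$ has exactly $n-s$ points in $\Omega_l$.*

Indeed, each block must contain at least as many points as there are functions among $q_0,\dots,q_{n-1}$ supported in it, and there are at most $n$ points in all.

**Lemma 2.1** *Given positive numbers $K_n$, the weights can be chosen so that $\mathcal F$ is compact and the following holds for every snapshot sequence and every $n\ge1$ at which a stage begins.*

*(i) If $S_n$ is not unisolvent, then $\Gamma_n\ge K_n$.*

*(ii) If $S_n$ is unisolvent and $r$ is the residual of a function of that stage, then $\Gamma_n\ge \|r\|_*/(2\|Q_n\|_*)$.*

**Proof:** Suppose that a nonzero finite sum $r=\sum a_jq_j$ vanishes on $S_n$. The vector $y:=\sum a_jw_j^{-1}e_j$ satisfies $\langle f_x,y\rangle=r(x)$, so it is orthogonal to $F_n$. Hence the error, $\sigma_n$ or $\varepsilon_n$, is at least

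$$\|r\|_*/\|y\|. \tag{2.1}$$

We choose the weights stage by stage, starting with $w_0=1$. Consider the stage beginning at $n\ge1$. The functions up to the end of this stage have only finitely many joint values, so there are only finitely many cases for $S_n$. In each unisolvent case, take the residuals of the functions of the stage. In each other case, take one nonzero $r\in U_n$ vanishing on $S_n$. For this finite family there are $A,b>0$ with $\sum_{j<n}a_j^2w_j^{-2}\le A^2$ and $\|r\|_*\ge b$.

Choose $w_n$ so small that

$$Aw_n\le1,\qquad 2K_nAw_n\|Q_n\|_*\le b,\qquad w_n\|Q_n\|_\infty\le2^{-n},$$

and so that $w_n\|Q_n\|_*$ is at most half of the corresponding number for the preceding stage.

Each block contributes finitely many vectors to $\mathcal F$, their norms tend to zero with the block number, and $0\in\mathcal F$. Thus $\mathcal F$ is compact. Using $\operatorname{span}\{e_0,\dots,e_{n-1}\}$, we see that the width, $d_n$ or $\delta_n$, is at most $\sqrt{4/3}\,w_n\|Q_n\|_*$. The quantity (2.1) is at least $b/A$ in case (i), and at least $w_n\|r\|_*/\sqrt2$ in case (ii). Both assertions follow. $\square$

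# 3 Lower bounds

For a dyadic interval $I\subset[0,1)$, the Haar function $h_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. A cell of a partition is *empty at time $n$* if it contains no point of $S_n$. The blocks are constructed one after another, and $s$ always denotes $\min J_l$.

## 3.1 A rearranged Haar system

In the first example, a residual must carry a prescribed integral on a single empty cell, so it is large when that cell is short. A cell that is empty at the end was empty at all earlier times. We arrange that each final cell is too short at one of those times.

**Theorem 3.1** *There is a compact set $\mathcal F\subset\ell_2$ such that every snapshot sequence satisfies*

$$\sigma_n\ge\tfrac1{10}\,n\,(\log_2\log_2n)\,d_n>0$$

*for infinitely many $n$.*

**Proof:** The block $\Omega_l$ is a copy of $[0,1)$. Consider two partitions into dyadic intervals, a partition $\mathcal P$ into *cells* and a coarser partition $\mathcal G$ into *groups*. Let $V$ be the space of functions that are constant on each cell and have integral zero on each group. Its dimension is $|\mathcal P|-|\mathcal G|$.

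We use two operations: bisecting a cell $I$, and merging two groups that are the halves of a dyadic interval $I$. Each replaces $V$ by $V\oplus\operatorname{span}\{h_I\}$, and we take this $h_I$ as the next function $q_k$.

Choose a power of two $L\ge4$ with $s+L2^L\le M_0:=2^{2^L}$, and put $M_i:=2^iM_0$. Initially both partitions consist of the intervals of length $2^{-L}$, so $V=\{0\}$. By bisections, divide each of these intervals into $L$ equal cells, and give those cells the colors $0,\dots,L-1$.

List the dyadic intervals of length greater than $2^{-L}$ as $I_1,\dots,I_{2^L-1}$, in order of nondecreasing length. In round $i$, with $|I_i|=2^{-j}$, do the following.

1. Bisect the cells of color $j$ inside $I_i$ until they form $M_i$ equal cells in total. Each new cell has length $|I_i|/(LM_i)$.
2. Merge the two halves of $I_i$. Let $n_i$ be the index of the function $h_{I_i}$ added by this merge.

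Every colored cell is subdivided in exactly one round. Moreover,

$$n_i\le s+L2^L+M_1+\dots+M_i\le2M_i\le2^{2^{L+1}}. \tag{3.1}$$

Apply Lemma 2.1 with $K_n=n^2$, and fix a snapshot sequence. It suffices to obtain the asserted inequality at one $n_i$ in each block. By part (i) of the lemma, we may assume that all the $S_{n_i}$ are unisolvent.

At time $n_i$ no group contains two empty cells $C,C'$, since otherwise $1_C/|C|-1_{C'}/|C'|\in V$ would vanish on $S_{n_i}$. By **P**, at least $|\mathcal G|$ cells are empty. So each group has exactly one empty cell. If $C'$ and $C''$ are the empty cells in the left and right halves of $I_i$, the residual of $h_{I_i}$ is

$$r=\frac{|I_i|}{2}\Big(\frac{1_{C'}}{|C'|}-\frac{1_{C''}}{|C''|}\Big). \tag{3.2}$$

Indeed, $r$ vanishes on $S_{n_i}$, and $r-h_{I_i}$ has integral zero on each group.

Now take a cell $C$ that is empty at the time of the last merge, and let $i$ be the round in which it was created. Since the sets $S_n$ are nested, $C$ is also empty at time $n_i$. Hence it is one of the two cells in (3.2), and $\|r\|_\infty\ge LM_i/2$. Lemma 2.1 and (3.1) give

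$$\Gamma_{n_i}\ge \frac{LM_i}4\ge\frac{Ln_i}8\ge\frac{(L+1)n_i}{10}\ge\frac{n_i\log_2\log_2n_i}{10}.\qquad\square$$

## 3.2 A power of the logarithm

Subdividing a point into $M$ cells multiplies its residual by $M$, as long as one cell stays empty. We now apply this to the rows of a random matrix, a few rows at a time. The matrix is chosen so that no nested selection keeps all the relevant residuals small.

For a large integer $W$, put

$$R:=\lceil20\ln(W+1)\rceil,\qquad m:=8R,\qquad N:=mW,\qquad k_i:=R(W+i-1),\quad 1\le i\le W.$$

Thus $k_1=N/8$ and $k_W+R=N/4$. Divide $\{1,\dots,N\}$ into sets $D_1,\dots,D_W$ of size $m$. A *schedule* is a sequence of subsets $H_1,\dots,H_W$ of $\{1,\dots,N\}$ such that

$$|H_i|=k_i\quad(1\le i\le W),\qquad H_{i-1}\setminus D_i\subset H_i\quad(2\le i\le W). \tag{3.3}$$

An index $a\in D_j$ can leave a schedule only in round $j$. The set $\{i:a\in H_i\}$ therefore has the form $[\alpha,j-1]\cup[\beta,W]$, where either interval may be empty. Consequently there are at most $(W+1)^{2N}$ schedules.

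Let $G=(g_{a,j})$ be an $N\times N/4$ matrix. Write $u_{a,i}$ for the first $k_i$ entries of row $a$, and $v_{a,i}$ for the next $R$ entries. Given a schedule, let $A_i$ and $B_i$ be the matrices with rows $u_{a,i}$ and $v_{a,i}$, $a\in H_i$. When $A_i$ is invertible, put

$$E_i:=A_i^{-1}B_i,\qquad \rho_{a,i}:=v_{a,i}-u_{a,i}E_i.$$

We use two published estimates for matrices with independent standard Gaussian entries.

- (Szarek [17].) There are absolute constants $c_0,C_0>0$ such that, for $1\le\nu\le k/2$, the $\nu$ smallest singular values of a $k\times k$ matrix are at most $C_0\nu/\sqrt k$ with probability at least $1-C_0\exp(-c_0\nu^2)$.
- ([5, Theorem II.13].) For a $\nu\times R$ matrix with $R\le\nu$, and $t>0$, the least singular value $s_{\min}$ is smaller than $\sqrt\nu-\sqrt R-t$ with probability at most $\exp(-t^2/2)$.

**Lemma 3.2** *There is an absolute constant $c>0$ such that, for all large $W$, some matrix $G$ has the following properties. Its entries are at most $\sqrt{6\ln N}$ in modulus, and all its square submatrices are invertible. For every schedule there are $i$ and $a\in D_i\setminus H_i$ with $\|\rho_{a,i}\|_\infty\ge cN^{1/4}$.*

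**Proof:** Take independent standard Gaussian entries. The first two properties hold with probability tending to one as $W\to\infty$. We prove the same for the third, in three steps.

*Step 1.* Let $\nu:=\lceil\sqrt{N/c_0}\,\rceil$. There are at most $W2^N$ possible matrices $A_i$, and $W2^NC_0\exp(-N)\to0$. Hence, with probability tending to one, the $\nu$ smallest singular values of all these matrices are at most $C_0\nu/\sqrt{N/8}\le C_1$, where $C_1$ is an absolute constant.

*Step 2.* Fix a schedule. Let the rows of the $\nu\times k_i$ matrix $\Pi_i$ be orthonormal left singular vectors of $A_i$ for its $\nu$ smallest singular values. The matrix $\Pi_i$, and the products $\Pi_jB_j$ with $j<i$, depend only on the first $k_i$ columns of $G$. The matrix $B_i$ is independent of those columns. Thus the $\Pi_iB_i$ are independent standard Gaussian matrices of size $\nu\times R$.

For large $W$ we have $R\le\nu/16$, so $s_{\min}(\Pi_iB_i)<\sqrt\nu/2$ has probability at most $\exp(-\nu/32)$. The probability that this happens in at least $W/4$ rounds of some schedule is at most

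$$(W+1)^{2mW}\,2^W\exp(-\nu W/128).$$

This tends to zero, because $m\ln(W+1)=O(\ln^2W)=o(\nu)$.

On the event of Step 1 we have $\|E_iz\|\ge\|\Pi_iB_iz\|/C_1$ for all $z$. Hence, with probability tending to one, every schedule has more than $3W/4$ rounds in which

$$s_{\min}(E_i)\ge\kappa:=\frac{\sqrt\nu}{2C_1}. \tag{3.4}$$

*Step 3.* Fix a schedule again, and call a row *free* if it does not belong to $H_W$. By (3.3), a free row in $D_j$ belongs to no $H_i$ with $i\ge j$. Since $|H_W|\le N/4$, there are at least $W/2$ rounds $i$ for which $D_i$ contains at least $m/2$ free rows. Fix a set $\mathcal I$ of $\lceil W/4\rceil$ such rounds, and consider the event

$$\text{for every } i\in\mathcal I,\ \text{(3.4) holds and }\|\rho_{a,i}\|_\infty\le\kappa/3\text{ for all free }a\in D_i. \tag{3.5}$$

We estimate its unconditional probability. Expose first the rows that are not free, and then the free rows of $D_W,D_{W-1},\dots,D_1$, in this order. When the free rows of $D_i$ are reached, all rows in $H_i$ are known, and hence so is $E_i$. Conditionally, the vectors $\rho_{a,i}$ for free $a\in D_i$ are independent centered Gaussians with covariance $I+E_i^TE_i$. If (3.4) holds, each lies in $[-\kappa/3,\kappa/3]^R$ with probability at most

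$$(2\kappa/3)^R(\sqrt{2\pi}\,\kappa)^{-R}\le\exp(-R).$$

Thus (3.5) has probability at most $\exp(-RN/8)\le(W+1)^{-5N/2}$. There are at most $(W+1)^{2N}2^W$ choices of the schedule and of $\mathcal I$. So, with probability tending to one, (3.5) occurs for none of them.

By Step 2, every schedule has more than $W/4$ rounds that satisfy (3.4) and contain at least $m/2$ free rows. In one of these rounds, some free row must therefore have $\|\rho_{a,i}\|_\infty>\kappa/3\ge cN^{1/4}$. $\square$

**Theorem 3.3** *There are a compact set $\mathcal F\subset\ell_2$ and an infinite lacunary set $\Lambda$ such that every snapshot sequence satisfies*

$$\limsup_{n\in\Lambda,\ n\to\infty}\frac{\sigma_n}{n(\log n)^\theta\,d_n}=\infty\qquad\text{for every }\theta<1/4.$$

**Proof:** For the block $\Omega_l$, choose $W\ge\max\{l,s\}$ large enough for Lemma 3.2, and take the matrix $G$ that it provides. Put $\Omega_l:=\{1,\dots,N\}\times[0,1)$, and call $\{a\}\times[0,1)$ the *fiber* of $a$. Let $g_j$ be the function equal to $g_{a,j}$ on the fiber of $a$. Put $M_i:=2^{W+i}$.

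The first functions of the block are $g_1,\dots,g_{k_1}$. In round $i=1,\dots,W$, we append the following.

1. On each fiber with $a\in D_i$, the $M_i-1$ Haar functions of the dyadic intervals of length greater than $1/M_i$.
2. The functions $g_{k_i+1},\dots,g_{k_i+R}$, as a single stage. Let $n_i$ be its first index.

These functions are linearly independent, since $G$ has full column rank and the Haar functions have integral zero on every fiber. We have

$$n_i=s+k_i+m\sum_{j\le i}(M_j-1),$$

so that, for large $W$,

$$2^W\le n_i\le2mM_i\le2^{3W}. \tag{3.6}$$

Also $n_{i+1}-n_i\ge mM_i\ge n_i/2$ and $n_1\ge2s$. Hence the indices $n_i$ of all blocks together form a lacunary set $\Lambda$.

Apply Lemma 2.1 with $K_n=n^2$, and fix a snapshot sequence. We claim that each block contains an index $n_i$ with

$$\Gamma_{n_i}\ge c'\,n_i\,\frac{W^{1/4}}{\ln^2W}, \tag{3.7}$$

where $c'>0$ is absolute. By (3.6), this proves the theorem. By part (i) of the lemma, we may assume that all the $S_{n_i}$ are unisolvent.

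At time $n_i$, regard the fiber of $a\in D_j$ as divided into $M_j$ equal cells if $j\le i$, and as a single cell otherwise. As in the proof of Theorem 3.1, no fiber has two empty cells. Let $H_i$ be the set of those $a$ whose fiber has no empty cell. For $a\notin H_i$, let $C_a$ be the empty cell. The number of occupied cells is $|H_i|+m\sum_{j\le i}(M_j-1)$, so **P** gives $|H_i|\le k_i$.

Let $u$ be a function on the block that is constant on fibers and vanishes on the fibers of $H_i$. Define

$$\tilde u:=\sum_{a\notin H_i}u(a)\frac{1_{C_a}}{|C_a|}.$$

Then $\tilde u$ vanishes on $S_{n_i}$, and $\tilde u-u$ is a combination of Haar functions already appended. By unisolvence, no nonzero combination of $g_1,\dots,g_{k_i}$ can vanish on the fibers of $H_i$. Hence $|H_i|=k_i$.

Between times $n_{i-1}$ and $n_i$, only the fibers of $D_i$ are subdivided. Nestedness therefore gives $H_{i-1}\setminus D_i\subset H_i$, so $(H_i)$ is a schedule.

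Take $i$ and $a$ from Lemma 3.2, and let the $j$-th entry of $\rho_{a,i}$ have modulus at least $cN^{1/4}$. The residual of $g_{k_i+j}$ is $\tilde u$, where $u(b)$ is the $j$-th entry of $\rho_{b,i}$. Since $|C_a|=1/M_i$, Lemma 2.1 and (3.6) yield

$$\Gamma_{n_i}\ge\frac{cM_iN^{1/4}}{2\sqrt{6R\ln N}}\ge\frac{c\,n_iW^{1/4}}{4m\sqrt{6R\ln N}}.$$

The numbers $m$, $R$ and $\ln N$ are all $O(\ln W)$, which proves (3.7). $\square$

## 3.3 The mean square error

In the mean square setting, the cost of nestedness is a power of $n$. The next example forces an early choice among many points, each of which is penalized at a different later time.

**Theorem 3.4** *Let $c_n>0$ satisfy $\sum_{n\ge1}n/c_n^2=\infty$. There are a compact set $\mathcal F\subset\ell_2$ and a probability measure $\mu$ on it such that every snapshot sequence satisfies*

$$\limsup_{n\to\infty}\frac{\varepsilon_n}{c_n\delta_n}=\infty.$$

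**Proof:** The series diverges over the even or over the odd integers. For the block $\Omega_l$, we can therefore choose a finite set $T$ of integers $t\ge4s+2$, all of the same parity, such that

$$b_t:=\frac{\sqrt{t/8}}{l\,c_t}\qquad\text{satisfies}\qquad\sum_{t\in T}b_t^2\ge l^2c_{s+1}^2.$$

Let $\Omega_l$ consist of $[0,1)$ and additional points $z_t$, $t\in T$. Give it Lebesgue measure plus a unit mass at each $z_t$, and rescale to total mass $2^{-l}$. The rescaling cancels in all the quotients below.

Put $J_l:=\{s,\dots,\max T\}$ and

$$q_s:=1_{[0,1)}+\sum_{t\in T}b_t1_{\{z_t\}},\qquad q_t:=1_{\{z_t\}}\quad(t\in T).$$

The remaining indices receive the Haar functions in order of nonincreasing length of support, starting with $q_{s+1}=h_{[0,1)}$. All these functions are linearly independent.

Apply Lemma 2.1 with $K_n=lc_n$ for $n\in J_l$, $n\ge1$, and fix a snapshot sequence. We show that $\Gamma_n\ge lc_n/2$ for some $n\in T\cup\{s+1\}$. We may assume that $S_n$ is unisolvent for all these $n$. By **P**, the set $S_{s+1}$ has exactly one point $x$ in the block.

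Suppose first that $x\in[0,1)$. The residual of $q_{s+1}$ is $r=q_{s+1}\pm q_s$. Hence

$$\|r\|_*^2/\|q_{s+1}\|_*^2\ge\sum_{t\in T}b_t^2\ge l^2c_{s+1}^2,$$

and we are done.

Suppose now that $x=z_t$. Let $p$ be the number of Haar functions in this block with index below $t$. At most $t/2$ elements of $T$ precede $t$, so $p+1\ge t/2-s\ge t/4$. These Haar functions span the step functions of integral zero on a partition of $[0,1)$ into $p+1$ cells. Each cell has length at most $2/(p+1)\le8/t$.

By unisolvence, $S_t$ contains every $z_{t'}$ with $t'<t$, and at least $p$ points of $[0,1)$. By nestedness it also contains $z_t$. This accounts for all $t-s$ points allowed by **P**. Thus some cell $C$ is empty, and no $z_{t'}$ with $t'>t$ has been selected. Consequently

$$r:=-\frac1{b_t}\Big(\frac{1_C}{|C|}+\sum_{t'>t}b_{t'}1_{\{z_{t'}\}}\Big)$$

vanishes on $S_t$. It is the residual of $q_t$, because

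$$b_t(q_t-r)=q_s-\sum_{t'<t}b_{t'}q_{t'}+\Big(\frac{1_C}{|C|}-1_{[0,1)}\Big)\in U_t.$$

Finally,

$$\frac{\|r\|_*^2}{\|q_t\|_*^2}\ge\frac1{b_t^2|C|}\ge\frac t{8b_t^2}=l^2c_t^2,$$

and Lemma 2.1 completes the proof. $\square$

**Remark 3.5** *These theorems compare errors and widths of the same index, and the weights in Lemma 2.1 decrease very quickly. They are consistent with the preservation of polynomial rates proved in [2], and they give no lower bound when oversampling is allowed.*

# 4 Upper bounds

Throughout this section a quotient $0/0$ is read as $0$.

## 4.1 The exact condition in mean square

Volume sampling gives good random snapshots for each dimension separately. We need to realize these distributions on a single random sequence.

**Lemma 4.1** *For every compact set $\mathcal F$ and every Borel probability measure $\mu$ on it, there is a random snapshot sequence with*

$$\mathbb E\,\varepsilon_n^2\le(n+1)\delta_n^2,\qquad n\ge0.$$

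**Proof:** Let $\Delta_n$ be the Gram determinant, viewed as a function on $\mathcal F^n$. Put $Z_0:=1$ and $Z_n:=\frac1{n!}\int\Delta_n\,d\mu^n$. When $Z_n>0$, let $\pi_n$ be the probability measure with density $\Delta_n/(n!Z_n)$ with respect to $\mu^n$. Appending $f$ to a tuple multiplies its Gram determinant by the squared distance from $f$ to the span of the tuple. As in [7], this gives

$$\int\varepsilon_n^2\,d\pi_n=(n+1)Z_{n+1}/Z_n. \tag{4.1}$$

We shall prove two facts.

(a) $Z_{n+1}\le Z_n\int\operatorname{dist}(f,Y)^2\,d\mu$ whenever $\dim Y\le n$.

(b) There is a random sequence such that, whenever $Z_n>0$, the symmetrization of the law of its first $n$ terms is $\pi_n$.

Suppose first that $\mu$ has finitely many atoms $g_i$, with masses $m_i$ summing to one. Let $K:=(\sqrt{m_im_j}\langle g_i,g_j\rangle)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Then $Z_n=\sum_{|S|=n}\det K_S$ is their $n$-th elementary symmetric function, where $K_S$ denotes a principal submatrix. Every monomial in $Z_{n+1}$ contains some $\lambda_j$ with $j>n$. Hence $Z_{n+1}\le Z_n\sum_{j>n}\lambda_j=Z_n\delta_n^2$, which gives (a).

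The measure $S\mapsto\det K_S/\det(I+K)$ is determinantal, and its kernel is the positive contraction $K(I+K)^{-1}$. Such measures are strongly Rayleigh [3, Proposition 3.5]. For a strongly Rayleigh measure, the law conditioned on $|S|=n$ is stochastically dominated, with respect to inclusion, by the law conditioned on $|S|=n+1$, provided both events have positive probability [3, Theorem 4.19]. By Strassen's theorem [16], these two laws can be coupled so that the first set is contained in the second.

Using these couplings as the transitions of a Markov chain, we obtain nested random sets of all sizes up to the rank of $K$. List the elements in their order of appearance, and continue the sequence arbitrarily. This proves (b).

For general $\mu$, take finitely supported probability measures on $\mathcal F$ converging weakly to $\mu$. Since $\Delta_n$ is continuous, the numbers $Z_n$ converge, and so do the measures $\pi_n$ whenever the limiting $Z_n$ is positive. Thus (a) passes to the limit for each $Y$. The laws of the random sequences have a weakly convergent subsequence on the compact metrizable space $\mathcal F^{\mathbb N}$, and its limit satisfies (b).

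Since $\varepsilon_n$ is a symmetric Borel function of the first $n$ terms, (4.1), (a) and (b) prove the lemma whenever $Z_n>0$. If some $Z_n$ vanishes, let $k+1$ be the first such index. Then (4.1) gives $\varepsilon_k=0$ almost surely, and all later errors vanish too. $\square$

**Theorem 4.2** *For positive numbers $(c_n)_{n\ge1}$, the following are equivalent.*

*(i) For every compact set $\mathcal F$ in a real Hilbert space and every Borel probability measure on it, some snapshot sequence satisfies $\varepsilon_n=O(c_n\delta_n)$.*

*(ii) $\Sigma:=\sum_{n\ge1}(n+1)/c_n^2<\infty$.*

*In that case one can achieve $\varepsilon_n\le\sqrt\Sigma\,c_n\delta_n$ for all $n\ge1$.*

**Proof:** Theorem 3.4 shows that (i) implies (ii). Under (ii), the random sequence of Lemma 4.1 satisfies $\mathbb E\sum_n\varepsilon_n^2/(c_n\delta_n)^2\le\Sigma$. For some realization the sum, and hence each term, is at most $\Sigma$. $\square$

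**Remark 4.3** *Thus a loss of order $n\log(n+1)$ can be guaranteed, while a loss of order $n\sqrt{\log(n+1)}$ cannot. The same criterion decides whether every finite matrix has a column ordering whose first $n$ columns give, for all $n$, a Frobenius projection error at most $Cc_n$ times that of the best rank $n$ approximation, with $C$ independent of the matrix. For necessity, use a single block from Theorem 3.4, with $s=0$ and $l$ large, and take the vectors $\sqrt{\mu(\{f\})}\,f$ as columns.*

## 4.2 A polynomial bound in the worst case

We pass to the worst case by choosing the measure suitably.

**Lemma 4.4** *For every compact set $\mathcal F$ and $N\ge1$, there is a probability measure $\mu_N$ on $\mathcal F$ such that every finite dimensional subspace $V$ satisfies*

$$\operatorname{dist}(\mathcal F,V)\le\sqrt N\Big[\Big(\int\operatorname{dist}(f,V)^2\,d\mu_N\Big)^{1/2}+4d_N\Big].$$

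**Proof:** Choose $Y$ with $\dim Y\le N$ and $\operatorname{dist}(\mathcal F,Y)\le2d_N$. If $d_N=0$, the span of $\mathcal F$ will do. Let $P$ be the orthogonal projector onto $Y$.

By the Kiefer–Wolfowitz theorem [11], for any space of dimension at most $N$ of continuous functions on a compact set, there is a probability measure such that $\|u\|_\infty\le\sqrt N\|u\|_{L_2}$ on that space. Let $\mu_N$ be this measure for the functions $f\mapsto\langle Pf,y\rangle$, $y\in\mathcal H$. For $f\in\mathcal F$ and a unit vector $y\perp V$, we get

$$|\langle f,y\rangle|\le2d_N+\sqrt N\big(\|\langle\cdot,y\rangle\|_{L_2(\mu_N)}+2d_N\big).$$

Since $|\langle g,y\rangle|\le\operatorname{dist}(g,V)$ for all $g$, taking the supremum over $f$ and $y$ proves the lemma. $\square$

**Theorem 4.5** *Let $\mathcal F$ be a compact set in a real Hilbert space, let $\Lambda$ be a lacunary set, and put $\ell_n:=\log_2(2n)$. There is a snapshot sequence with both of the following properties.*

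*(i) $\sigma_n\le18\,n^{3/2}\ell_n^2\,d_n$ for all $n\ge1$.*

*(ii) $\sigma_n\le36\,n\,\ell_n^2\,d_n$ for all $n\ge1$ outside a set $B$ such that $B\cap\Lambda=\emptyset$ and $\sum_{n\in B}1/n\le1$.*

**Proof:** Apply Lemma 4.1 to the probability measure $\mu:=\sum_{i\ge1}\mu_{2^i}/(i(i+1))$. For $2^{i-1}\le n<2^i$, Lemma 4.4 with $N=2^i$ gives

$$\sigma_n\le\sqrt{2n}\,\big(\sqrt{i(i+1)}\,\varepsilon_n+4d_n\big).$$

Since $i\le\ell_n$ and $\delta_n\le d_n$, it follows that

$$\mathbb E\,\sigma_n^2\le4n\big(i(i+1)(n+1)+16\big)d_n^2\le(9n\ell_nd_n)^2.$$

Let $p_n:=1/(4n\ell_n^2)$, increased by $1/(4k^2)$ if $n$ is the $k$-th element of $\Lambda$. Summing over dyadic ranges gives $\sum p_n\le\frac12\sum_{i\ge1} i^{-2}<1$. Hence some realization satisfies

$$\sum_{n\ge1}p_n\Big(\frac{\sigma_n}{9n\ell_nd_n}\Big)^2\le1. \tag{4.2}$$

Each term is at most one, which proves (i). If $n$ is the $k$-th element of $\Lambda$, then $n\ge(3/2)^{k-1}$, so $k\le2\ell_n$ and $\sigma_n\le18kn\ell_nd_n\le36n\ell_n^2d_n$. Finally, every $n$ at which the inequality in (ii) fails contributes at least $1/n$ to (4.2). $\square$

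**Remark 4.6** *If only the dimensions in a nonempty set $J\subset\{1,\dots,N\}$ matter, the same argument with $\mu=\mu_N$ and equal weights gives $\sigma_n\le6N\sqrt{|J|}\,d_n$ for all $n\in J$. In particular, one sequence satisfies $\sigma_n\le6N^{3/2}d_n$ for all $n\le N$.*

By Theorems 3.3 and 4.5, the infimum of the exponents $\theta$ for which $\sigma_n=O(n(\log n)^\theta d_n)$ can always be achieved on a prescribed lacunary set lies in $[1/4,2]$. Whether a bound of this form can always be achieved in all dimensions at once remains open.
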